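# Pointwise Constraints on the Gradient of the State with Controls in $L^\sigma$: The Critical Exponent Is $n-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of a semilinear elliptic Dirichlet problem in $\Omega\subset\mathbb R^n$. The gradient of the state must lie in given convex bodies at the points of an arbitrary compact set $X\subset\bar\Omega$. The controls belong to $L^\sigma(\Omega)$ with $\sigma\le n$, so the constraint only makes sense quasi-everywhere. Assume that $\sigma>n-1$ and that the set of admissible controls has nonempty interior. We prove the optimality conditions, with a multiplier that is a measure vanishing on the sets of zero capacity. Under a Slater condition, which is automatic without control constraints, we also prove that bounded controls give the same optimal value. For every $\sigma\in(1,n-1]$ there are counterexamples to both statements.

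**Key Words.** Optimal control, Gradient constraints, Lagrange multipliers, Capacity, Lavrentiev phenomenon.

**AMS Classification.** 49K20, 49J20, 46E35.

## 1. Introduction

Optimality conditions for elliptic control problems with pointwise constraints on the gradient of the state go back to Mackenroth [15] and Bonnans and Casas [2]. Casas and Fernández [6] proved them for a constraint imposed on any compact set $X\subset\bar\Omega$. They assume that the controls are bounded in $L^r(\Omega)$, or penalized in that space, for some $r>n$, so that the states are of class $C^1$. The same assumption is made in the numerical analysis of these problems [8], [11], [16]. Less regular states have also been considered: Schiela [17] obtained multipliers for state constraints under a density condition, and Wollner [19] treated gradient constraints in domains with corners; see also [18].

We ask how far the exponent can be lowered when $X$ is arbitrary. If the control is penalized in $L^\sigma(\Omega)$ with $\sigma\le n$, the gradient of the state is only defined outside a set of zero capacity, and it is natural to impose the constraint quasi-everywhere. Two difficulties appear. The new optimal value could be smaller than the infimum over regular controls, because a gradient cannot be truncated without ceasing to be a gradient. Moreover, the multiplier could be carried by a set on which the gradients are not defined.

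We show that neither difficulty arises if $\sigma>n-1$, and that both do for every $\sigma\in(1,n-1]$. The positive results concern bounded convex constraints on the gradient and control sets with nonempty interior; the equality of the optimal values also needs a Slater condition. Thus the quadratic cost is covered in the plane, while the counterexamples apply to it in dimension three. The main tool is a smooth nonexpansive map whose derivative vanishes on a given compact set and whose second derivatives are controlled by the capacity of that set.

The density of regular functions under gradient bounds was studied in [12] and [13] for first-order Sobolev spaces. Hedberg's synthesis theorem [1, Chapter 9] applies to $W^{2,\sigma}$, but requires the function to vanish on $X$ together with its gradient. Del Nin and Wu [9] treated gradients vanishing on certain rough planar sets. The closest result to ours is the theorem of Bourgain and Brezis [3] that an integrable field with divergence in $W^{-2,n/(n-1)}$ belongs to $W^{-1,n/(n-1)}$. Combined with [5], it gives another route to the interior part of our Theorem 6 when $\sigma=n$. Its analogue for $\sigma<n$ is false, as one sees by rescaling a divergence-free field, and we do not use it.

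The problem is formulated in Section 2 and the main results are stated in Section 3. The nonexpansive map is constructed in Section 4 and applied to the states in Section 5. The adjoint state equation is studied in Section 6, and the main results are proved in Section 7. The last section contains the counterexamples.

## 2. The Control Problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded open set with $C^{1,1}$ boundary $\Gamma$. The state equation is
$$Ay+\varphi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.1}$$
where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$ is uniformly elliptic, $a_{ij}\in C^{0,1}(\bar\Omega)$, $0\le a_0\in L^\infty(\Omega)$, and $\varphi\in C^1(\mathbb R)$ is nondecreasing with $\varphi(0)=0$. Except in Section 8, we assume that
$$n-1<\sigma\le n,$$
and we write $\sigma'=\sigma/(\sigma-1)$. Put
$$Y=W^{2,\sigma}(\Omega)\cap W_0^{1,\sigma}(\Omega),\qquad Y_\infty=Y\cap W^{2,\infty}(\Omega).$$
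Since $\sigma>n/2$, the space $Y$ is compactly embedded in $C(\bar\Omega)$.

*Capacity* always means the $W^{1,\sigma}(\mathbb R^n)$-capacity, and *q.e.* means outside a set of zero capacity; see [1]. For $y\in Y$, we denote by $\nabla y$ the quasicontinuous representative of the gradient, which is defined q.e. in $\bar\Omega$. Convergence in $Y$ implies q.e. convergence of the gradients along a subsequence. A measure is called *diffuse* if its total variation vanishes on the Borel sets of zero capacity.

Let $X\subset\bar\Omega$ be compact. Let $\gamma:X\times\mathbb R^n\to\mathbb R$ be continuous, with $\gamma(x,\cdot)$ convex, positively homogeneous and positive outside the origin. The usual examples are $\gamma(x,\xi)=|\xi|/\delta(x)$, with $\delta$ continuous and positive, and $\gamma(x,\xi)=\max_j|\xi_j|/\delta_j$. We define
$$C=\{\mathbf z\in C(X)^n:\gamma(x,\mathbf z(x))\le1\ \ \forall x\in X\},$$
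$$\mathcal Y=\{y\in Y:\gamma(x,\nabla y(x))\le1\text{ q.e. on }X\},\qquad \mathcal Y_\infty=\{y\in Y_\infty:\nabla y|_X\in C\}.$$
The set $\mathcal Y$ is closed and convex, and it contains $\mathcal Y_\infty$.

Let $K\subset L^\sigma(\Omega)$ be closed and convex with nonempty interior, for instance the whole space or a ball. Given $y_d\in L^2(\Omega)$ and $N>0$, set
$$J(u)=\frac12\int_\Omega|y_u-y_d|^2\,dx+\frac N\sigma\int_\Omega|u|^\sigma dx,$$
where $y_u$ solves (2.1). We compare the problem
$$(\mathrm P_\sigma)\qquad\text{Minimize }J(u),\quad u\in K,\quad y_u\in\mathcal Y,$$
with the classical one, in which $r\in(n,\infty]$ is fixed:
$$(\mathrm P)\qquad\text{Minimize }J(u),\quad u\in K\cap L^r(\Omega),\quad \nabla y_u|_X\in C.$$
Every control that is feasible for (P) is feasible for $(\mathrm P_\sigma)$.

**Theorem 1.** *For every $u\in L^\sigma(\Omega)$, equation (2.1) has a unique solution $y_u\in Y$, and $\|y_u\|_Y\le c\|u\|_{L^\sigma}$. If $(\mathrm P_\sigma)$ has a feasible control, then it has a solution.*

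*Proof.* For bounded $u$ the solution exists by [6, Theorem 1]. Testing with $(\varepsilon+\varphi(y_u)^2)^{(\sigma-2)/2}\varphi(y_u)$ and letting $\varepsilon\to0$ gives $\|\varphi(y_u)\|_{L^\sigma}\le\|u\|_{L^\sigma}$. The estimate then follows from the linear theory [10, Section 9.6]. The general case is obtained by approximation, thanks to the compact embedding of $Y$ in $C(\bar\Omega)$. Uniqueness follows from monotonicity, since $Y\subset H_0^1(\Omega)$. The same embedding shows that $u\mapsto y_u$ is weakly sequentially continuous, so the direct method applies. □

The map $F(y)=Ay+\varphi(y)$ is of class $C^1$ from $Y$ to $L^\sigma(\Omega)$ and sends $Y_\infty$ into $L^\infty(\Omega)$. Its derivative $F'(y)=A+\varphi'(y)$ is an isomorphism.

## 3. Optimality Conditions

We denote by $M(X)$ the space of finite real Borel measures on $X$. Given a solution $\bar u$ of $(\mathrm P_\sigma)$ with state $\bar y$, the *Slater condition* is
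$$\exists\,y_0\in\mathcal Y\quad\text{such that}\quad\bar u+F'(\bar y)(y_0-\bar y)\in\mathring K. \tag{S}$$
It always holds if $K=L^\sigma(\Omega)$.

**Theorem 2.** *Let $n-1<\sigma\le n$ and let $\bar u$ be a solution of $(\mathrm P_\sigma)$ with state $\bar y$. There exist $\bar\lambda\ge0$, $\bar p\in L^{\sigma'}(\Omega)$ and a diffuse measure $\boldsymbol\mu\in M(X)^n$ such that*
$$\bar\lambda+\|\boldsymbol\mu\|_{M(X)^n}>0, \tag{3.1}$$
$$\int_\Omega\bar p\,(Az+\varphi'(\bar y)z)\,dx=\bar\lambda\int_\Omega(\bar y-y_d)z\,dx+\int_X\nabla z\,d\boldsymbol\mu \tag{3.2}$$
*for every $z\in Y$ whose gradient is bounded q.e. on $X$,*
$$\int_X(\mathbf z-\nabla\bar y)\,d\boldsymbol\mu\le0 \tag{3.3}$$
*for every Borel field $\mathbf z$ with $\gamma(x,\mathbf z(x))\le1$ on $X$, and*
$$\int_\Omega(\bar p+\bar\lambda N|\bar u|^{\sigma-2}\bar u)(u-\bar u)\,dx\ge0\qquad\forall u\in K. \tag{3.4}$$
*If (S) holds, we can take $\bar\lambda=1$.*

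**Theorem 3.** *Let $n-1<\sigma\le n$. Then $\mathcal Y_\infty$ is dense in $\mathcal Y$. If a solution $\bar u$ of $(\mathrm P_\sigma)$ satisfies (S), then it is the limit in $L^\sigma(\Omega)$ of bounded controls that are feasible for (P), and*
$$\inf(\mathrm P)=\min(\mathrm P_\sigma).$$

These theorems are proved in Section 7.

**Remark 1.** Equation (3.2) contains the transposition form of the adjoint state equation of [6], including its boundary condition. There the adjoint state belongs to $L^t(\Omega)$ for $t<n/(n-1)$, while here $\sigma'\ge n/(n-1)$. The integrals over $X$ make sense because $\boldsymbol\mu$ is diffuse.

**Remark 2.** If $K=L^\sigma(\Omega)$ and $X$ has zero capacity, Theorem 3 shows that the state constraint does not change the infimum of (P), although it is imposed at every point of $X$.

The reduction to a scalar multiplier found in [6] remains valid.

**Corollary 1.** *If $\gamma(x,\xi)=|\xi|/\delta(x)$ in Theorem 2, then $\boldsymbol\mu=\delta^{-1}\nabla\bar y\,\bar\mu$, where $\bar\mu=|\boldsymbol\mu|$ is a positive diffuse measure concentrated on $\{x\in X:|\nabla\bar y(x)|=\delta(x)\}$. In particular, $\bar\mu$ has no atoms.*

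*Proof.* Write $\boldsymbol\mu=\mathbf e\,\bar\mu$ with $|\mathbf e|=1$, and take $\mathbf z=\delta\mathbf e$ in (3.3). Since $|\nabla\bar y|\le\delta$ holds $\bar\mu$-a.e., we get $\nabla\bar y=\delta\mathbf e$ $\bar\mu$-a.e. Points have zero capacity because $\sigma\le n$. □

**Remark 3.** We do not treat unbounded constraint sets for the gradient, control sets with empty interior such as $\{u\ge0\}$, or Neumann conditions.

## 4. Collapsing a Set of Small Capacity

Fix $\tau\in(n-1,\sigma)$ and $\beta\in(n-\tau,1)$. In this section, $c$ denotes constants depending only on $n,\sigma,\tau,\beta$. We write $\|\cdot\|_t$ for the norm of $L^t(\mathbb R^n)$ and $\mathcal M$ for the uncentered maximal operator. Matrices carry the operator norm.

**Theorem 4.** *Let $v$ be a Lipschitz function supported in a ball $B$ of radius $R$, and let $E=\{v\ge1\}$. There exists $\Phi\in C^\infty(\mathbb R^n,\mathbb R^n)$ such that $|D\Phi|\le1$ in $\mathbb R^n$, $D\Phi=0$ on $E$, and*
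$$\|\Phi-\mathrm{id}\|_\infty\le cR^{2-n/\tau}\|\nabla v\|_\tau,\qquad\|D^2\Phi\|_\sigma\le c\|\nabla v\|_\sigma. \tag{4.1}$$

Making a Sobolev function locally constant by composition is also the idea of the opening technique; see [4]. Here $\Phi$ will be a composition of partial contractions around dyadic cubes. The choice of the cubes resembles the domination arguments of [14].

By scaling, we may assume that $B$ is the unit ball. Dyadic cubes are half-open, with side $\ell_Q$ and center $x_Q$.

**Lemma 1.** *There are a finite family $\mathcal F$ of dyadic cubes and numbers $a_Q>0$, $Q\in\mathcal F$, such that*
$$\sum_{Q\ni x}a_Q\le1\quad\forall x\in\mathbb R^n,\quad\text{with equality on }E, \tag{4.2}$$
$$\sum\{\ell_Q:\ell_Q\le\ell,\ |x_Q-x|\le\rho\}\le c\,\ell^{1-\beta}\rho^\beta\qquad\forall x\in\mathbb R^n,\ \ 0<\ell\le\rho, \tag{4.3}$$
$$\sum_Qa_Q\ell_Q\le c\|\nabla v\|_\tau,\qquad\sum_Qa_Q^\sigma\ell_Q^{n-\sigma}\le c\|\nabla v\|_\sigma^\sigma. \tag{4.4}$$

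*Proof.* We only consider dyadic cubes that meet $B$ and have side at most 2. Put
$$\nu_Q=\int_{3Q}|\nabla v|^\tau dx,\qquad b_Q=(\ell_Q^{\tau-n}\nu_Q)^{1/\tau}.$$
The bound $|v(x)|\le c\int|\nabla v(z)||x-z|^{1-n}dz$ and Hölder's inequality give $1\le c\sum_{Q\ni x}b_Q$ on $E$.

Call $Q$ *dominant* if $\nu_Q>0$ and $\ell_Q^{-\beta}\nu_Q\ge\ell_{Q'}^{-\beta}\nu_{Q'}$ for every $Q'\supset Q$. Given any $Q$ with $\nu_Q>0$, a cube $Q'\supseteq Q$ that maximizes $\ell_{Q'}^{-\beta}\nu_{Q'}$ is dominant, and
$$b_Q^\tau\le(\ell_Q/\ell_{Q'})^{\tau-n+\beta}\,b_{Q'}^\tau.$$
The exponent is positive. Hence $1\le c\sum_{Q\ni x}b_Q$ on $E$ remains true, with a larger $c$, when only dominant cubes are counted. Since $b_Q\le c\ell_Q\|\nabla v\|_\infty$, finitely many of them suffice if we double $c$. Proceeding from the largest cubes to the smallest, define
$$a_Q=\min\Big\{cb_Q,\ 1-\sum_{Q'\supsetneq Q}a_{Q'}\Big\},$$
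and discard the cubes with $a_Q=0$. This gives (4.2).

Each dominant cube $Q\subseteq Q'$ of side $\ell$ satisfies $\nu_Q\ge(\ell/\ell_{Q'})^\beta\nu_{Q'}$, and the sum of these $\nu_Q$ is at most $3^n\nu_{Q'}$. Thus there are at most $3^n(\ell_{Q'}/\ell)^\beta$ such cubes. Summing over the dyadic side lengths gives (4.3).

By this count and Hölder's inequality, the cubes of side $\ell$ contribute to $\sum b_Q\ell_Q$ at most
$$c\,\ell^{2-n/\tau-\beta(1-1/\tau)}\|\nabla v\|_\tau.$$
The exponent equals $(1-\beta)+(\tau-n+\beta)/\tau>0$, which proves the first estimate in (4.4).

Finally, if $Q\subset Q'$ are dominant, then $\ell_{Q'}^{-n}\nu_{Q'}\le(\ell_Q/\ell_{Q'})^{n-\beta}\ell_Q^{-n}\nu_Q$. Therefore
$$\sum_{Q\in\mathcal F,\ Q\ni x}(\ell_Q^{-n}\nu_Q)^{\sigma/\tau}\le c\,\big(\mathcal M(|\nabla v|^\tau)(x)\big)^{\sigma/\tau}.$$
The integral of the left-hand side is $\sum b_Q^\sigma\ell_Q^{n-\sigma}$, and the maximal theorem concludes the proof. □

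**Lemma 2.** *Let $d_Q(x)=\ell_Q+|x-x_Q|$ and $G=\sum_{Q\in\mathcal F}a_Q\ell_Qd_Q^{-2}$. Then $\|G\|_\sigma\le c\|\nabla v\|_\sigma$.*

*Proof.* Let $\alpha=1/n$, so that $(1+\alpha)(n-1)<n$, and put $H=\sum\ell_Qd_Q^{-1-\alpha}$. Fix a ball $B'=B(x_0,\rho)$.

By (4.3), the cubes with $d_Q(x_0)<2\rho$ have sides adding up to at most $c\rho$. For each of them,
$$\|d_Q^{-1-\alpha}\|_{L^{n-1}(B')}\le c\rho^{-1-\alpha}|B'|^{1/(n-1)}.$$
For $k\ge1$, the cubes with $2^k\rho\le d_Q(x_0)<2^{k+1}\rho$ contribute at most $c(2^k\rho)^{-\alpha}$ to $H$ on $B'$. Hence $\|H\|_{L^{n-1}(B')}\le c\rho^{-\alpha}|B'|^{1/(n-1)}$. Since $\sigma-1\le n-1$, it follows that
$$\int_{B'}H^{\sigma-1}dx\le c\rho^{\,n-\alpha(\sigma-1)}.$$

Hölder's inequality gives
$$G^\sigma\le H^{\sigma-1}\sum_Qa_Q^\sigma\ell_Q\,d_Q^{-1-\sigma+\alpha(\sigma-1)}.$$
Integrating each term over the sets $\{2^k\ell_Q\le d_Q<2^{k+1}\ell_Q\}$, we obtain
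$$\int G^\sigma dx\le c\sum_Qa_Q^\sigma\ell_Q^{n-\sigma}\sum_{k\ge0}2^{k(n-1-\sigma)}.$$
The last series converges because $\sigma>n-1$, and (4.4) applies. □

*Proof of Theorem 4.* We proceed in three steps.

*Step 1: Construction of $\Phi$.* Put
$$\pi_Q=1-\sum_{Q'\supsetneq Q}a_{Q'},\qquad t_Q=a_Q/\pi_Q\in(0,1].$$
By telescoping, $\prod_{Q'\supseteq Q}(1-t_{Q'})=1-\sum_{Q'\supseteq Q}a_{Q'}$. In particular, $\prod_{Q\ni x}(1-t_Q)=0$ for $x\in E$.

Let $L=1+\sqrt n$. Choose a smooth, concave, nondecreasing function $\psi$ on $[0,\infty)$ that is the identity on $[0,L]$ and is constant on $[2L,\infty)$. Set $\Psi(z)=\psi(|z|)z/|z|$. The matrix $D\Psi$ is symmetric with eigenvalues in $[0,1]$, and
$$|D^k\Psi(z)|\le c(1+|z|)^{-k},\qquad k=0,1,2.$$

Number the cubes $Q_1,\dots,Q_I$ so that $\ell_1\ge\dots\ge\ell_I$. Starting with $\Theta_I=\mathrm{id}$, define
$$\Phi_i(z)=z-t_i\ell_i\Psi\Big(\frac{z-\Theta_i(x_i)}{\ell_i}\Big),\qquad\Theta_{i-1}=\Phi_i\circ\Theta_i,\qquad\Phi=\Theta_0.$$
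All these maps are smooth and 1-Lipschitz. Consequently,
$$D\Phi_i(\Theta_i(x))=(1-t_i)\,\mathrm{Id}\qquad\text{if }|x-x_i|\le L\ell_i. \tag{4.5}$$
The chain rule now gives $D\Phi=0$ on $E$.

We have $t_Q\le a_Q+1-\pi_Q=\sum_{Q'\supseteq Q}a_{Q'}$, and $\sum_{Q\subseteq Q'}\ell_Q\le c\ell_{Q'}$ by (4.3). Hence
$$|\Phi-\mathrm{id}|\le c\sum_Qt_Q\ell_Q\le c\sum_{Q'}a_{Q'}\ell_{Q'},$$
which gives the first estimate in (4.1).

*Step 2: There is $\Lambda=\Lambda(n,\tau,\beta)\ge1$ such that*
$$|\Theta_i(x)-\Theta_i(x')|\ge\tfrac12|x-x'|\qquad\text{if }|x-x'|\ge\Lambda\ell_i. \tag{4.6}$$
We use downward induction on $i$. Let $\rho=|x-x'|\ge\Lambda\ell_i$. We compare the values at $x$ and $x'$ of the terms of
$$\mathrm{id}-\Theta_i=\sum_{j>i}t_j\ell_j\Psi\Big(\frac{\Theta_j-\Theta_j(x_j)}{\ell_j}\Big).$$
If $|x-x_j|<4\rho$, the two values differ by at most $c\ell_j$. Otherwise, the induction hypothesis shows that the segment $[\Theta_j(x),\Theta_j(x')]$ stays at distance at least $|x-x_j|/4$ from $\Theta_j(x_j)$. The values then differ by at most $c\rho\ell_j/|x-x_j|$. By (4.3), the total difference is at most
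$$c\sum_{k\ge0}2^{-k}\ell_i^{1-\beta}(2^k\rho)^\beta\le c\Lambda^{\beta-1}\rho,$$
with $c$ independent of $\Lambda$. This is at most $\rho/2$ for $\Lambda$ large.

*Step 3: The second derivatives.* From (4.6) we get $|D^2\Phi_i(\Theta_i(x))|\le ct_i\ell_id_i(x)^{-2}$. Since $|D\Theta_i|\le1$,
$$|D^2\Phi(x)|\le c\sum_i\frac{t_i\ell_i}{d_i(x)^2}\prod_{j<i}|D\Phi_j(\Theta_j(x))|.$$
Fix $Q=Q_i$. If $Q'\supset Q$ and $\ell_{Q'}>d_Q(x)$, then $Q'$ precedes $Q$ and $|x-x_{Q'}|\le L\ell_{Q'}$. By (4.5), the product above is therefore at most
$$1-\sum_{Q'\supset Q,\ \ell_{Q'}>d_Q(x)}a_{Q'}\ =\ \pi_Q+\sum_{Q'\supsetneq Q,\ \ell_{Q'}\le d_Q(x)}a_{Q'}.$$
After multiplication by $t_Q$, this is at most the sum of $a_{Q'}$ over the cubes $Q'\supseteq Q$ with $\ell_{Q'}\le d_Q(x)$. For these cubes, $d_{Q'}(x)\le cd_Q(x)$. Hence
$$|D^2\Phi|\le c\sum_{Q'}a_{Q'}d_{Q'}^{-2}\sum_{Q\subseteq Q'}\ell_Q\le cG,$$
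and Lemma 2 completes the proof. □

## 5. Approximation of the Feasible States

**Theorem 5.** *Let $y\in Y$ be such that $\nabla y$ is bounded q.e. on $X$. There is a sequence $\{y_k\}\subset Y_\infty$ that converges to $y$ in $Y$ and whose gradients are bounded in $C(X)^n$.*

We first describe a localization that is also used in Section 6. By a smooth partition of unity, every $y\in Y$ is a finite sum of functions, each supported either in a ball contained in $\Omega$ or in a small neighborhood of a point of $\Gamma$. In the second case we flatten $\Gamma$ by a $C^{1,1}$ diffeomorphism and extend the function oddly across $\{x_n=0\}$. We also replace the relevant compact subset of $\bar\Omega$ by the union of its image and the reflected image.

In both cases we obtain an element of $W^{2,\sigma}(\mathbb R^n)$ with compact support in a ball $B_0$. Conversely, a $C^{1,1}$ function with compact support in $B_0$ defines an element of $Y_\infty$, after taking its odd part in the second case. These operations preserve sets of zero capacity. They also preserve the boundedness of the gradient on $X$, since the functions involved are bounded.

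Thus we may assume that $y\in W^{2,\sigma}(\mathbb R^n)$ has compact support in $B_0$, that $X\subset\bar B_0$ is compact, and, after normalization, that $|\nabla y|\le1$ q.e. on $X$.

We begin with a first-order approximation. Infimal convolution with a weighted length is a familiar device in analysis on metric spaces; see [7].

**Lemma 3.** *For every $\varepsilon>0$ there are Lipschitz functions $f$ and $g$ on $\mathbb R^n$ such that*
$$\|f-y\|_\infty\le\varepsilon,\qquad|\nabla f|\le g\ \text{ a.e.},\qquad g\ge1,\qquad g=1\text{ on }X,$$
*and $\|\nabla g\|_\sigma$ is bounded independently of $\varepsilon$.*

*Proof.* We need a trace inequality. If a measure $\lambda$ satisfies $\lambda(B(x,\rho))\le L\rho$ for all balls, then it is diffuse and
$$\|w\|_{L^\sigma(\lambda)}\le cL^{1/\sigma}\|w\|_{W^{1,\sigma}(\mathbb R^n)}. \tag{5.1}$$
Indeed, for smooth $w$,
$$|w(x)|\le c\sum_{k\ge0}2^{-k}\Big(2^{kn}\int_{B(x,2^{-k})}(|w|+|\nabla w|)^\sigma\Big)^{1/\sigma}.$$
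The norm in $L^\sigma(\lambda)$ of the $k$th term is at most $cL^{1/\sigma}2^{-k(\sigma+1-n)/\sigma}\|w\|_{W^{1,\sigma}}$, which is summable. The case of quasicontinuous $w$ follows by density.

The function $\phi=(|\nabla y|-1)^+$ vanishes q.e. on $X$. By the Havin–Bagby theorem [1, Theorem 9.1.3], it belongs to $W_0^{1,\sigma}(\mathbb R^n\setminus X)$. Hence it is the limit in $W^{1,\sigma}$ of nonnegative Lipschitz functions $\phi_j$ with compact support outside $X$. For $j,k\ge1$, put
$$g=1+\min\{\phi_j,k\},$$
and let $d(a,b)$ be the infimum of $\int g\,ds$ over the curves joining $a$ to $b$.

This infimum is attained by a simple arc; let $\lambda$ be its length measure. The part of the arc between its first and last points in a closed ball of radius $\rho$ has weighted length at most $2(k+1)\rho$. Hence $\lambda(B(x,\rho))\le2(k+1)\rho$. Moreover, the restriction $\lambda'$ of $\lambda$ to $\{g=k+1\}$ satisfies $\lambda'(B(x,\rho))\le2\rho$ and has mass at most $d(a,b)/k$.

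By (5.1) and smooth approximation, $|y(a)-y(b)|\le\int|\nabla y|\,d\lambda$. Also, q.e.,
$$|\nabla y|\le g+|\phi-\phi_j|+\phi_j\chi_{\{g=k+1\}}.$$
Applying (5.1) to $\lambda$ and to $\lambda'$, we find
$$|y(a)-y(b)|\le d(a,b)+c\,d(a,b)^{1/\sigma'}\Big(k^{1/\sigma}\|\phi-\phi_j\|_{W^{1,\sigma}}+k^{-1/\sigma'}\|\phi_j\|_{W^{1,\sigma}}\Big).$$
Choose first $k$ and then $j$ large. Then $|y(a)-y(b)|\le d(a,b)+\varepsilon$ whenever $d(a,b)\le2\|y\|_\infty$, and the same inequality is trivial for the other pairs. The function
$$f(a)=\inf_b\{y(b)+d(a,b)\}$$
has the required properties. □

To smooth $f$ we need a covering adapted to $g$. For a ball $B$ of radius $R$, let $g_B$ be the mean of $g$ on $B$, and write
$$[w]_{t,B}=\Big(\frac1{|B|}\int_B|w|^t\Big)^{1/t},\qquad e(B)=R\,[\nabla g]_{\tau,B}.$$

**Lemma 4.** *There are $\kappa\in(0,1/8)$ and $\eta_0\in(0,1)$, depending only on $n$ and $\tau$, with the following property. Let $g\ge1$ be Lipschitz, $0<\eta\le\eta_0$ and $0<\varepsilon<1$. There are finitely many points $x_i\in\bar B_0$ and radii $R_i\le\varepsilon$, $\rho_i\in[R_i/4,R_i/2]$ such that the balls*
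$$B_i=B(x_i,\rho_i),\qquad B_i^*=B(x_i,\rho_i+\kappa R_i/2),\qquad\hat B_i=B(x_i,R_i)$$
*and the means $m_i=g_{\hat B_i}$ satisfy:*

(a) *the balls $B_i$ cover $\bar B_0$;*

(b) *$e(\hat B_i)\le\eta m_i$, with equality if $R_i<\varepsilon$;*

(c) *if $B_j^*$ meets $B_i^*$, which we write $j\sim i$, then $R_j\ge\kappa R_i/2$ and $m_j\ge m_i/3$; the number of such $j$ is bounded in terms of $n$ and $\tau$.*

*Proof.* Since $\tau>n-1$, we can fix $\kappa$ with $16\kappa^{\tau+1-n}\le2^{-\tau}$. Call $B=B(x,R)$ *calm* if $e(B)\le\eta g_B$. By Poincaré's inequality, we can choose $\eta_0$ so that, for every calm $B$,
$$|g_{B'}-g_B|\le g_B/2\quad\text{for each ball }B'\subset B\text{ of radius at least }\kappa R/8. \tag{5.2}$$

Let $B$ be calm. By averaging, there is $\rho\in[R/4,R/2]$ such that the shell $\{z:\big||z-x|-\rho\big|<2\kappa R\}$ carries at most the fraction $16\kappa$ of $\int_B|\nabla g|^\tau$. If $\big||z-x|-\rho\big|\le\kappa R$, the ball $B'=B(z,\kappa R)$ lies in this shell, and
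$$e(B')^\tau\le16\kappa^{\tau+1-n}e(B)^\tau\le(\eta g_B/2)^\tau.$$
Thus $B'$ is calm, by (5.2). We call such a $\rho$ a *good radius* for $B$.

Let $R(x)$ be the largest $R\le\varepsilon$ for which $B(x,R)$ is calm. This function is upper semicontinuous. It has a positive lower bound, because $g$ is Lipschitz and $g\ge1$. Choose successively a point $x_i$ maximizing $R(\cdot)$ on $\bar B_0\setminus\bigcup_{j<i}B_j$. Put $R_i=R(x_i)$, and let $\rho_i$ be a good radius for $\hat B_i$.

The radii $R_i$ do not increase, and the balls $B(x_i,R_i/8)$ are disjoint. Hence the process stops, and (a) holds. Property (b) follows from the maximality of $R_i$ and continuity.

Suppose that $i<j$, $j\sim i$ and $R_j<\kappa R_i/2$. Then $\rho_i\le|x_j-x_i|\le\rho_i+\kappa R_i$. So $B(x_j,\kappa R_i)$ is calm and $R_j\ge\kappa R_i$, a contradiction. Neighboring radii are therefore comparable, and the disjointness above bounds the number of neighbors. Finally, for $i<j$ and $j\sim i$, the set $\hat B_i\cap\hat B_j$ contains a ball of radius $R_j/4\ge\kappa R_i/8$. Thus (5.2) gives $1/3\le m_j/m_i\le3$. □

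*Proof of Theorem 5.* Let $0<\varepsilon<1$. Take $f$ and $g$ from Lemma 3 with $\|f-y\|_\infty\le\varepsilon^2$, and apply Lemma 4 with a number $\eta$ that is fixed in Step 1. Define
$$h=\big(\mathcal M(|\nabla g|^\tau)\big)^{1/\tau}+|D^2y|+1,\qquad\omega_i=R_i[h]_{\sigma,B_i^*}.$$
The norm of $h$ in $L^\sigma(\bigcup B_i^*)$ is bounded independently of $\varepsilon$, and $e(\hat B_i)\le\omega_i$. The exponent $\tau^*=n\tau/(n-\tau)$ is larger than $n$, and the Sobolev–Poincaré inequality gives
$$[g-m_i]_{\tau^*,\hat B_i}\le c\,e(\hat B_i). \tag{5.3}$$

*Step 1: Local collapsing maps.* If $m_i<2$, put $\Phi_i=\mathrm{id}$. Otherwise, take a cutoff function $\chi_i$ supported in $B_i^*$, equal to 1 on $B(x_i,\rho_i+\kappa R_i/4)$, with $|\nabla\chi_i|\le c/R_i$. Let $\Phi_i$ be the map given by Theorem 4 for
$$v_i=2\chi_i\,(1-g/m_i).$$
Since $g=1$ on $X$,
$$D\Phi_i=0\quad\text{on }X\cap B(x_i,\rho_i+\kappa R_i/4)\qquad\text{if }m_i\ge2. \tag{5.4}$$
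From (4.1) and (5.3) we obtain, with $c$ independent of $\eta$,
$$\|\Phi_i-\mathrm{id}\|_\infty\le cR_i\frac{e(\hat B_i)}{m_i}\le cR_i\min\Big\{\eta,\frac{\omega_i}{m_i}\Big\},\qquad\|D^2\Phi_i\|_\sigma\le cR_i^{n/\sigma-1}\frac{\omega_i}{m_i}. \tag{5.5}$$
We now fix $\eta$, depending only on $n,\sigma,\tau,\beta$, so that $\|\Phi_i-\mathrm{id}\|_\infty\le\kappa R_i/16$.

*Step 2: Local affine functions.* Let $P_i$ be the affine function with the same mean value and the same mean gradient as $f$ on $B_i^*$. Then
$$|\nabla P_i|\le cm_i,\qquad\|f-P_i\|_{L^\infty(B_i^*)}\le cR_i\min\{m_i,\omega_i\}. \tag{5.6}$$
The bounds in terms of $m_i$ follow from $|\nabla f|\le g$, (5.3) and Morrey's inequality.

It remains to prove the bound in terms of $\omega_i$. If $R_i<\varepsilon$, then $m_i=e(\hat B_i)/\eta\le c\omega_i$, and we are done. If $R_i=\varepsilon$, we note that the projection $f\mapsto P_i$ is bounded for the supremum norm, by the divergence theorem. Comparing $f$ with $y$, we get
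$$\|f-P_i\|_{L^\infty(B_i^*)}\le c\varepsilon^2+cR_i^2[D^2y]_{\sigma,B_i^*}\le cR_i\omega_i.$$

*Step 3: Gluing.* Choose smooth functions $0\le\zeta_i\le1$, equal to 1 on $B(x_i,\rho_i+\kappa R_i/16)$ and supported in $B(x_i,\rho_i+\kappa R_i/8)$, with $|D^k\zeta_i|\le cR_i^{-k}$ for $k=1,2$. The function $\psi_i=\zeta_i\circ\Phi_i$ equals 1 on $B_i$ and is supported in $B(x_i,\rho_i+\kappa R_i/4)$. On $\bigcup B_i$ define the smooth functions
$$\theta_j=\frac{\psi_j}{\sum_l\psi_l},\qquad z_\varepsilon=\sum_j\theta_j\,(P_j\circ\Phi_j).$$

Fix $i$ and put $\bar\omega_i=\sum_{j\sim i}\omega_j$. On $B_i$ we have
$$z_\varepsilon-P_i=\sum_j\theta_jw_j,\qquad w_j=P_j\circ\Phi_j-P_i,$$
where only the indices $j$ for which the support of $\psi_j$ meets $B_i$ are counted. For such $j$, the set $B_i^*\cap B_j^*$ contains a ball of radius comparable to $R_i$. Hence (5.6) gives
$$|P_j-P_i|+R_i|\nabla P_j-\nabla P_i|\le cR_i\min\{m_i,\bar\omega_i\}\quad\text{on }B_i.$$
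Together with (5.5), Lemma 4(c) and $|D\Phi_j|\le1$, this yields, on $B_i$,
$$|w_j|\le cR_i\min\{m_i,\bar\omega_i\},\qquad|\nabla w_j|\le cm_i,\qquad R_i[D^2w_j]_{\sigma,B_i}\le c\bar\omega_i,$$
$$R_i|\nabla\theta_j|\le c,\qquad R_i^2[D^2\theta_j]_{\sigma,B_i}\le c\,(1+\bar\omega_i/m_i).$$
Interpolation between $w_j$ and $D^2w_j$ also gives $[\nabla w_j]_{\sigma,B_i}\le c\bar\omega_i$.

Since $(1+\bar\omega_i/m_i)\min\{m_i,\bar\omega_i\}\le2\bar\omega_i$, Leibniz's rule shows that
$$R_i[D^2z_\varepsilon]_{\sigma,B_i}\le c\bar\omega_i,\qquad|z_\varepsilon-f|\le cR_i\bar\omega_i,\qquad|\nabla z_\varepsilon|\le cm_i\quad\text{on }B_i.$$
Summing over $i$ and using the bounded overlap of the balls $B_i^*$, we obtain
$$\|D^2z_\varepsilon\|_{L^\sigma(B_0)}+\varepsilon^{-2}\|z_\varepsilon-f\|_{L^\sigma(B_0)}\le c\|h\|_{L^\sigma(\bigcup B_i^*)}.$$
Thus $z_\varepsilon\rightharpoonup y$ in $W^{2,\sigma}(B_0)$ as $\varepsilon\to0$.

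*Step 4: The bound on $X$.* Let $x\in X\cap B_i$. If $m_i<6$, then $|\nabla z_\varepsilon(x)|\le c$. If $m_i\ge6$, then $m_j\ge2$ for all $j\sim i$. By (5.4), $D\Phi_j(x)=0$ whenever $x$ belongs to the support of $\psi_j$. Both $\psi_j$ and $P_j\circ\Phi_j$ then have zero gradient at $x$, and so $\nabla z_\varepsilon(x)=0$.

Finally, multiply $z_\varepsilon$ by a fixed element of $C_c^\infty(B_0)$ that equals 1 on the support of $y$, and undo the localization. We obtain elements of $Y_\infty$ that converge weakly to $y$ and have uniformly bounded gradients on $X$. By Mazur's lemma, suitable convex combinations converge strongly. □

## 6. Study of the Adjoint State Equation

The adjoint state belongs to $L^{\sigma'}(\Omega)$ only if the functional $w\mapsto\int_X\nabla w\,d\boldsymbol\mu$ is continuous for the norm of $Y$. This restricts the measure $\boldsymbol\mu$.

**Theorem 6.** *Let $\boldsymbol\mu\in M(X)^n$ and $T\in Y'$ satisfy $T(w)=\int_X\nabla w\,d\boldsymbol\mu$ for all $w\in Y_\infty$.*

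(a) *If $E\subset X$ is a Borel set of zero capacity, then $\int_E\nabla w\,d\boldsymbol\mu=0$ for all $w\in Y_\infty$. In particular, the restriction of $\boldsymbol\mu$ to $\Omega$ is diffuse.*

(b) *If $\boldsymbol\mu$ is diffuse, then $T(y)=\int_X\nabla y\,d\boldsymbol\mu$ for every $y\in Y$ whose gradient is bounded q.e. on $X$.*

*Proof.* (a) By inner regularity, we may assume that $E$ is compact. We localize as in Section 5 and intersect $E$ with the support of $w$. Then $w$ is a $C^{1,1}$ function with compact support in $B_0$, and $E\subset B_0$.

There are smooth functions $v_k$, supported in $B_0$, with $v_k\ge1$ on $E$ and $\|\nabla v_k\|_\sigma\to0$. Let $\Phi_k$ be the corresponding maps of Theorem 4. Fix $\zeta\in C_c^\infty(B_0)$ with $0\le\zeta\le1$ and $\zeta=1$ near $E$, and put
$$w_k=\zeta\,(w-w\circ\Phi_k).$$
These $C^{1,1}$ functions tend to zero uniformly and are bounded in $W^{2,\sigma}$. Moreover, $\nabla w_k=\nabla w$ on $E$, and $|\nabla w_k|\le2\|\nabla w\|_\infty+o(1)$ everywhere. In a boundary chart we take $\zeta$ even and replace $w_k$ by its odd part, which has the same properties.

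In the original coordinates, $w_k\rightharpoonup0$ in $Y$, so $T(w_k)\to0$. Therefore
$$\Big|\int_E\nabla w\,d\boldsymbol\mu\Big|\le c\,\|\nabla w\|_\infty\,|\boldsymbol\mu|(\operatorname{supp}\zeta\setminus E),$$
with $c$ independent of $\zeta$. The right-hand side tends to zero as the support of $\zeta$ shrinks to $E$. The last assertion follows by taking functions $w$ that are locally linear in $\Omega$.

(b) Let $\{y_k\}$ be given by Theorem 5. Along a subsequence, $\nabla y_k\to\nabla y$ q.e., and hence $|\boldsymbol\mu|$-a.e. The dominated convergence theorem applies. □

**Corollary 2.** *Let $T\in Y'$ be such that $s=\sup_{\mathcal Y_\infty}T<\infty$. There is a diffuse measure $\boldsymbol\mu\in M(X)^n$ such that $T(y)=\int_X\nabla y\,d\boldsymbol\mu$ for every $y\in Y$ whose gradient is bounded q.e. on $X$, and*
$$\int_X\mathbf z\,d\boldsymbol\mu\le s\quad\text{for every Borel field }\mathbf z\text{ with }\gamma(x,\mathbf z(x))\le1\text{ on }X. \tag{6.1}$$

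*Proof.* The functional $q(\mathbf z)=\max_{x\in X}\gamma(x,\mathbf z(x))$ is sublinear and continuous on $C(X)^n$. By homogeneity, $T(w)\le s\,q(\nabla w|_X)$ for $w\in Y_\infty$. In particular, $T(w)$ depends only on $\nabla w|_X$. The Hahn–Banach and Riesz theorems give a measure $\boldsymbol\mu$ that represents $T$ on $Y_\infty$ and satisfies (6.1) for $\mathbf z\in C$.

We pass to Borel fields as in [6, Lemma 1]. By Lusin's theorem, $\mathbf z$ agrees with a continuous field $\mathbf z'$ outside a set of small $|\boldsymbol\mu|$-measure. The field $\mathbf z'/\max\{1,\gamma(\cdot,\mathbf z')\}$ has the same property and belongs to the bounded set $C$. This proves (6.1).

Among the Borel sets of zero capacity, choose one, $Z$, for which $|\boldsymbol\mu|(Z)$ is maximal. The restriction of $\boldsymbol\mu$ to $X\setminus Z$ is diffuse. It still represents $T$ on $Y_\infty$, by Theorem 6(a). It still satisfies (6.1), since $\mathbf z$ can be replaced by zero on $Z$. We conclude with Theorem 6(b). □

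## 7. Proof of Theorems 2 and 3

*Proof of Theorem 3.* Let $T\in Y'$ be bounded above on $\mathcal Y_\infty$. By Corollary 2,
$$T(y)=\int_X\nabla y\,d\boldsymbol\mu\le\sup_{\mathcal Y_\infty}T\qquad\forall y\in\mathcal Y.$$
The separation theorem shows that $\mathcal Y_\infty$ is dense in $\mathcal Y$.

Assume (S), and put $u_0=\bar u+F'(\bar y)(y_0-\bar y)$ and $y_t=\bar y+t(y_0-\bar y)$. For small $t>0$ we have $y_t\in\mathcal Y$ and
$$F(y_t)=(1-t)\bar u+t(u_0+o(1))\in\mathring K.$$
If $y\in\mathcal Y_\infty$ is close enough to $y_t$, then $F(y)\in K\cap L^\infty(\Omega)$ is feasible for (P). Letting $t\to0$, we obtain controls of this kind that converge to $\bar u$ in $L^\sigma(\Omega)$. Since $J$ is continuous, $\inf(\mathrm P)\le J(\bar u)$. The opposite inequality is clear. □

*Proof of Theorem 2.* The state $\bar y$ minimizes $j=J\circ F$ over the convex set $\mathcal Y$ under the constraint $F(y)\in K$. The maps $j$ and $F$ are differentiable, and $K$ is convex with nonempty interior. These are the hypotheses of the multiplier rule [6, Theorem 7], with the roles of control and state exchanged. That rule gives $\bar\lambda\ge0$ and $\xi\in L^{\sigma'}(\Omega)$, not both zero, such that
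$$\int_\Omega\xi(u-\bar u)\,dx\le0\qquad\forall u\in K,$$
$$\bar\lambda j'(\bar y)(y-\bar y)+\int_\Omega\xi\,F'(\bar y)(y-\bar y)\,dx\ge0\qquad\forall y\in\mathcal Y.$$
It also allows us to take $\bar\lambda=1$ under (S). Define
$$\bar p=-\xi-\bar\lambda N|\bar u|^{\sigma-2}\bar u,\qquad T(z)=\int_\Omega\bar p\,F'(\bar y)z\,dx-\bar\lambda\int_\Omega(\bar y-y_d)z\,dx.$$
The first inequality is (3.4). The second says that $T(y)\le T(\bar y)$ on $\mathcal Y$. Corollary 2 provides a diffuse measure $\boldsymbol\mu$ satisfying (3.2). It also satisfies (3.3), because
$$s\le T(\bar y)=\int_X\nabla\bar y\,d\boldsymbol\mu.$$

Finally, if $\bar\lambda=0$, then $\bar p=-\xi\ne0$, and $T\ne0$ because $F'(\bar y)$ is onto. The space $Y_\infty$ is dense in $Y$, by localization and mollification. Hence $\boldsymbol\mu\ne0$, which proves (3.1). □

## 8. The Case $\sigma\le n-1$

Now let $1<\sigma\le n-1$, so that $n\ge3$. Let $\Omega$ be the unit ball, and take $A=-\Delta$, $\varphi=0$, $N=1$ and $K=L^\sigma(\Omega)$. We keep the definitions of Section 2, with $J(u)=+\infty$ if $y_u\notin L^2(\Omega)$. The functional $J$ is strictly convex, coercive and lower semicontinuous, so $(\mathrm P_\sigma)$ has a unique solution.

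**Theorem 7.** *Let $1<\sigma\le n-1$ and $\gamma(x,\xi)=|\xi|/\delta$.*

(a) *There are $y_d\in C(\bar\Omega)$, a constant $\delta>0$ and a compact set $X\subset\Omega$, equal to the closure of its interior, such that $\min(\mathrm P_\sigma)<\inf(\mathrm P)$ for every $r>n$.*

(b) *There are $y_d\in C(\bar\Omega)$ and a positive function $\delta\in C(\bar\Omega)$ such that, for $X=\bar\Omega$, the solution of $(\mathrm P_\sigma)$ does not satisfy (3.1)–(3.4) with any diffuse measure.*

*Proof.* Let $k$ be the integer with $\sigma\le k<\sigma+1$, and put $m=n-k\ge1$. Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^k$, and let
$$D=\{x:x''=0,\ |x'|\le1/2\}.$$
This disc has zero capacity, since $\mathcal H^{n-\sigma}(D)<\infty$; see [1, Section 5.1]. On the other hand, $k<2\sigma$, so the trace map $Y\to L^\sigma(D,\mathcal H^m)$ is continuous.

Put $\hat p=1-|x|^2$ and $\hat u=-\hat p^{\,1/(\sigma-1)}$, and let $\hat y$ be the state of $\hat u$. The function $\hat y\in C^2(\bar\Omega)$ is radial, and its radial derivative is positive away from the origin.

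(a) Take $y_d=\hat y-2n$. Then $-\Delta\hat p=\hat y-y_d$ and $\hat p+|\hat u|^{\sigma-2}\hat u=0$. Hence $\hat u$ is the unique unconstrained minimizer of $J$.

Let $\delta>0$ be smaller than the Lipschitz constant of $\hat y|_D$. The controls whose states have a $\delta$-Lipschitz trace on $D$ form a closed convex set that does not contain $\hat u$. The minimum of $J$ on this set is therefore $J(\hat u)+\Delta_0$ for some $\Delta_0>0$. Consequently,
$$\inf(\mathrm P)\ge J(\hat u)+\Delta_0\qquad\text{whenever }X\supset D.$$

Choose disjoint balls $\bar B(a_i,2\varepsilon_i)\subset\Omega\setminus D$ whose centers have $D$ as their set of accumulation points. The sum $\sum\varepsilon_i^{n-\sigma}$ can be made as small as we wish. Put
$$X=D\cup\bigcup_i\bar B(a_i,\varepsilon_i),\qquad\tilde y=\hat y-\sum_i\zeta_i\,(\hat y-\hat y(a_i)),$$
where $\zeta_i$ is a standard cutoff function supported in $B(a_i,2\varepsilon_i)$ and equal to 1 near $\bar B(a_i,\varepsilon_i)$. Then $\nabla\tilde y=0$ q.e. on $X$, and
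$$\|\tilde y-\hat y\|_Y^\sigma\le c\sum_i\varepsilon_i^{n-\sigma},\qquad\|\tilde y-\hat y\|_\infty\le c\max_i\varepsilon_i.$$
For small radii, we obtain $\min(\mathrm P_\sigma)\le J(-\Delta\tilde y)<J(\hat u)+\Delta_0$.

(b) Let $\phi\in C_c^\infty((1/4,1/2))$ be nonnegative and not identically zero. Put $\mathbf e=(x'/|x'|,0)$ and
$$\boldsymbol\mu_0=\phi(|x'|)\,\mathbf e\;\mathcal H^m|_D,$$
and let $S$ be the support of $\boldsymbol\mu_0$. The distribution $-\operatorname{div}\boldsymbol\mu_0$ is a measure with a bounded density with respect to $\mathcal H^m|_D$. Its Green potential $p_1$ is bounded by $c|x''|^{2-k}$ if $k>2$, and by $c(1+|\log|x''||)$ if $k=2$. Since $k-2<\sigma-1$, there is $\alpha\in(0,1)$ such that
$$|p_1|^{1/(\sigma-1)}\le c|x''|^{-\alpha}.$$
In particular, $p_1\in L^{\sigma'}(\Omega)$.

For $0<t\le1$, put $p_t=\hat p+tp_1$ and $u_t=-|p_t|^{\sigma'-2}p_t$, and let $y_t$ be the state of $u_t$. Then $|u_t|\le c|x''|^{-\alpha}$, and $u_t\to\hat u$ in $L^\sigma(\Omega)$ as $t\to0$. The gradient of the Green function is bounded by $c|x-z|^{1-n}$, and
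$$\int_{B(x,\rho)}|x-z|^{1-n}|z''|^{-\alpha}dz\le c\rho^{1-\alpha}\quad\text{uniformly in }x.$$
Hence $y_t\in C^1(\bar\Omega)$, and $\nabla y_t\to\nabla\hat y$ uniformly.

The function $y_t$ is invariant under the orthogonal transformations of $x'$ and of $x''$, so $\nabla y_t$ is parallel to $\mathbf e$ on $S$. Fix $t$ so small that $\nabla y_t\cdot\mathbf e>0$ on $S$, and define
$$\delta(x)=|\nabla y_t(x)|+\operatorname{dist}(x,S),\qquad y_d=y_t-2n.$$
The function $\delta$ is continuous and positive, and $y_t\in\mathcal Y$.

Every $y\in\mathcal Y$ is Lipschitz. Green's formula and an integration by parts on $D$ give
$$T(y):=\int_\Omega p_t(-\Delta y)\,dx-\int_\Omega(y_t-y_d)y\,dx=t\int_D\phi\,\partial_{\mathbf e}y\;d\mathcal H^m.$$
Since $|\nabla y|\le\delta$ a.e. and $\delta$ is continuous, we have $\partial_{\mathbf e}y\le\delta$ a.e. on $D$. Thus
$$T(y)\le t\int_D\phi\,\delta\,d\mathcal H^m=T(y_t).$$
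By convexity, $J(-\Delta y)-J(u_t)\ge T(y_t)-T(y)\ge0$. Hence $u_t$ is the solution of $(\mathrm P_\sigma)$.

Suppose that (3.1)–(3.4) hold with a diffuse measure $\boldsymbol\mu$. As in Corollary 1, $\boldsymbol\mu$ is concentrated on the active set, which is $S\subset D$. Therefore $\boldsymbol\mu=0$, and we may take $\bar\lambda=1$. Now (3.4) gives $\bar p=p_t$, and (3.2) gives $T(y_t)=0$. This contradicts $T(y_t)=t\int_D\phi\,\delta\,d\mathcal H^m>0$. □

## References

1. Adams DR, Hedberg LI (1996) Function Spaces and Potential Theory. Springer-Verlag, Berlin
2. Bonnans JF, Casas E (1988) Contrôle de systèmes elliptiques semilinéaires comportant des contraintes sur l'état. In: Brezis H, Lions JL (eds) Nonlinear Partial Differential Equations and Their Applications. Collège de France Seminar, vol 8. Longman, New York, pp 69–86
3. Bourgain J, Brezis H (2007) New estimates for elliptic equations and Hodge type systems. J Eur Math Soc 9:277–315
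4. Bousquet P, Ponce AC, Van Schaftingen J (2015) Strong density for higher order Sobolev spaces into compact manifolds. J Eur Math Soc 17:763–817
5. Brezis H, Browder FE (1979) A property of Sobolev spaces. Comm Partial Differential Equations 4:1077–1083
6. Casas E, Fernández LA (1993) Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state. Appl Math Optim 27:35–56
7. Cheeger J (1999) Differentiability of Lipschitz functions on metric measure spaces. Geom Funct Anal 9:428–517
8. Deckelnick K, Günther A, Hinze M (2009) Finite element approximation of elliptic control problems with constraints on the gradient. Numer Math 111:335–350
9. Del Nin G, Wu B (2024) Approximation of divergence-free vector fields vanishing on rough planar sets. Preprint
10. Gilbarg D, Trudinger NS (1983) Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer-Verlag, Berlin
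11. Günther A, Hinze M (2011) Elliptic control problems with gradient constraints—variational discrete versus piecewise constant controls. Comput Optim Appl 49:549–566
12. Hintermüller M, Rautenberg CN (2015) On the density of classes of closed convex sets with pointwise constraints in Sobolev spaces. J Math Anal Appl 426:585–593
13. Hintermüller M, Rautenberg CN, Rösel S (2017) Density of convex intersections and applications. Proc R Soc A 473:20160919
14. Jaye B, Nazarov F, Reguera MC, Tolsa X (2020) The Riesz transform of codimension smaller than one and the Wolff energy. Mem Amer Math Soc 266(1293)
15. Mackenroth U (1986) On some elliptic optimal control problems with state constraints. Optimization 17:595–607
16. Ortner C, Wollner W (2011) A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state. Numer Math 118:587–600
17. Schiela A (2009) State constrained optimal control problems with states of low regularity. SIAM J Control Optim 48:2407–2432
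18. Schiela A, Wollner W (2011) Barrier methods for optimal control problems with convex nonlinear gradient state constraints. SIAM J Optim 21:269–286
19. Wollner W (2012) Optimal control of elliptic equations with pointwise constraints on the gradient of the state in nonsmooth polygonal domains. SIAM J Control Optim 50:2117–2129
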